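\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}

\title{A Note on a Short Route from High-Probability to In-Expectation Guarantees under the Witness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A guarantee for a learned predictor can hold for most training samples, or on average over them. A theorem of Mey turns the first kind of guarantee into the second, also for unbounded losses, provided that the witness condition holds. We prove this theorem, with the same assumptions and constants, from two one-line inequalities. The reason it is so short is that the witness condition bounds the excess risk of every predictor, even when it does not bound the loss. The unbounded case therefore needs no argument beyond the one for the bounded case.
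\end{abstract}

\section{Introduction}
The excess risk of a learned predictor depends on the training sample, and learning theory controls it either through its tail or through its mean. For bounded losses it is routine to pass from the tail to the mean. \citet[Theorem 1]{mey} extended this passage to unbounded losses that satisfy the witness condition of \citet{gm}. His proof, the only one of this theorem that we know of, replaces the excess loss by a truncated version and carries the truncation through a chain of nested expectations, over the training sample and over a test point.

In this note we remove the loss from the problem before the sample is drawn. The $(u,c)$-witness condition forces every excess risk to be at most $u/c$, and nothing else about the condition is needed.

The ingredients are elementary, and we claim none of them as new. The link between a constant witness threshold and a bounded excess risk is already indicated by \citet{gm}, who use a growing threshold to treat unbounded excess risks. Our second step is the usual proof of the reverse Markov inequality \citep[see][Lemma B.1]{ssbd}. Mey also bounds the truncated loss by $u$ and distinguishes good samples from bad ones. Our contribution is to show that these steps suffice on their own when taken in the right order. The same viewpoint answers a question about rates that was left open in his note.

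\section{Preliminaries}
We keep the notation of \citet{mey}. Let $(x,y)$ be a random pair in $\mathcal{X}\times\mathcal{Y}$, let $\mathcal{F}$ be a class of predictors $f:\mathcal{X}\to\mathcal{Y}$, and let $l$ be a real-valued, possibly unbounded, loss. The risk $R(f):=\mathbb{E}_{x,y}[l(f(x),y)]$ is assumed to attain a finite minimum over $\mathcal{F}$ at $f^*$. The \emph{excess loss} and the \emph{excess risk} of $f$ are
\[
L_f:=l(f(x),y)-l(f^*(x),y),\qquad X_f:=\mathbb{E}_{x,y}[L_f]=R(f)-R(f^*)\geq 0 .
\]
A learner selects $f_n\in\mathcal{F}$ from $n$ independent copies of $(x,y)$, so that $X_{f_n}$ is a random variable. We write $P$ and $\mathbb{E}_n$ for probability and expectation over this sample, and $I(A)$ for the indicator of $A$.

\subsection{The Two Types of Guarantee}
A \emph{high-probability} guarantee has the form
\begin{equation}\label{eq:hp}
P\big(X_{f_n}>\epsilon(\delta,n)\big)\leq\delta ,
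\end{equation}
and an \emph{in-expectation} guarantee is an upper bound on $\mathbb{E}_n[X_{f_n}]$. Mey assumes \eqref{eq:hp} with strict inequality and for all $\delta$ and $n$. For the theorem we need it only as written, and only for the pair $(\delta,n)$ under consideration.

\section{From High-Probability to In-Expectation}
Inequality \eqref{eq:hp} limits how often the learner fails, but not how much a failure costs. The following assumption limits the cost.

\paragraph{The Witness Condition}
Let $u>0$ and $c\in(0,1]$. Following \citet{gm}, the \emph{$(u,c)$-witness condition} holds if
\begin{equation}\label{eq:witness}
c\,\mathbb{E}_{x,y}[L_f]\leq\mathbb{E}_{x,y}\big[L_f\, I(L_f\leq u)\big]\qquad\text{for all } f\in\mathcal{F}.
\end{equation}
Before stating his theorem, Mey redefines $u$ to be $\max\{u,\epsilon(\delta,n)\}$. We call this number $v$.

\begin{theorem}[\citealp{mey}]\label{thm:main}
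Suppose that \eqref{eq:hp} and the $(u,c)$-witness condition hold. With $\epsilon:=\epsilon(\delta,n)$ and $v:=\max\{u,\epsilon\}$ we have
\begin{equation}\label{eq:main}
\mathbb{E}_n[X_{f_n}]\leq\frac{1}{c}\big[\epsilon+(v-\epsilon)\delta\big].
\end{equation}
The same bound holds with $u=B$ and $c=1$ if, in place of the witness condition, $X_f\leq B$ for all $f\in\mathcal{F}$.
\end{theorem}

\begin{proof}
By \eqref{eq:witness}, every $f\in\mathcal{F}$ satisfies
\begin{equation}\label{eq:cap}
cX_f\leq\mathbb{E}_{x,y}\big[L_f\, I(L_f\leq u)\big]\leq u ,
\end{equation}
and in the bounded case $cX_f\leq u$ is the assumption itself. Hence, for every sample,
\begin{equation}\label{eq:pointwise}
cX_{f_n}\leq\epsilon+(v-\epsilon)\,I(X_{f_n}>\epsilon),
\end{equation}
since the right side is $v\geq u$ if $X_{f_n}>\epsilon$, and is $\epsilon\geq X_{f_n}\geq cX_{f_n}$ otherwise. Taking expectations, and using \eqref{eq:hp} and $v\geq\epsilon$, gives \eqref{eq:main}.
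\end{proof}

Three parts of the original argument have disappeared. First, there are no nested expectations to decompose, because the test point is gone after \eqref{eq:cap}. Second, we do not need the converse comparison $\mathbb{E}_{x,y}[L_f\,I(L_f\leq u)]\leq X_f$, which served to undo the truncation on the good samples. Third, we do not need to check that the witness condition survives an increase of its threshold, because we apply it only at the original $u$.

Keeping \eqref{eq:cap} as a separate step also gives more than the theorem. It implies $X_{f_n}\leq\epsilon+\max\{u/c-\epsilon,0\}\,I(X_{f_n}>\epsilon)$, and so
\[
\mathbb{E}_n[X_{f_n}]\leq\epsilon+\max\{u/c-\epsilon,\,0\}\,\delta ,
\]
without the factor $1/c$ in front of the leading term. Moreover, if \eqref{eq:hp} is known for all $\delta\in(0,1]$, there is no need to select one $\delta$. By \eqref{eq:cap}, the standard tail formula for the mean reads
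\begin{equation}\label{eq:tail}
\mathbb{E}_n[X_{f_n}]=\int_0^{u/c}P(X_{f_n}>t)\,dt .
\end{equation}
We close by applying this to the two examples of \citet{mey}.

\paragraph{A Polynomial Example}
For $\epsilon(\delta,n)=\frac{1}{\delta n}$, the best choice of $\delta$ in \eqref{eq:main} gives a bound of order $1/\sqrt{n}$. Mey asks whether this loss in the rate is caused by the proof. The worst-case order is in fact $\ln(n)/n$. For $t\geq 1/n$, taking $\delta=\frac{1}{nt}$ in \eqref{eq:hp} shows that $P(X_{f_n}>t)\leq\frac{1}{nt}$. For $n\geq c/u$, Equation \eqref{eq:tail} therefore gives
\[
\mathbb{E}_n[X_{f_n}]\leq\frac1n+\int_{1/n}^{u/c}\frac{dt}{nt}=\frac{1+\ln(nu/c)}{n}.
\]
To see that the logarithm is necessary, let $x$ be uniform on $(0,1]$, let $y=0$, let $l$ be the absolute loss, and let $\mathcal{F}$ consist of the constants in $[0,u]$. Then $L_f=X_f=f\leq u$, so the $(u,c)$-witness condition holds. With $x_1$ the first training input, put $f_n:=\min\{u,\frac{1}{2nx_1}\}$. Then $P(X_{f_n}>\frac{1}{\delta n})\leq\delta/2<\delta$ for all $\delta$ and $n$, while for $2nu\geq1$
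\[
\mathbb{E}_n[X_{f_n}]=\int_0^1\min\Big\{u,\frac{1}{2ns}\Big\}\,ds=\frac{1+\ln(2nu)}{2n}.
\]

\paragraph{A Logarithmic Example}
For $\epsilon(\delta,n)=\frac1n\ln\frac1\delta$, Inequality \eqref{eq:main} gives a bound of order $\ln(n)/n$. Here the logarithm can be removed by a well-known computation, which does not even need the witness condition. Taking $\delta=e^{-nt}$ in \eqref{eq:hp} and integrating the tail yields $\mathbb{E}_n[X_{f_n}]\leq\int_0^\infty e^{-nt}\,dt=1/n$.

\end{document}
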